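# The Partner Units Configuration Problem: Hardness with Two Partners, a Linear Capacity Gap with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partner units problem (PUP) asks to place indicators and sensors on a given set of units, each with capacity UCAP and at most IUCAP partners. It is known to be NP-complete for every fixed UCAP ≥ 1 and IUCAP ≥ 3. We strengthen this theorem in two ways. First, NP-completeness already holds for IUCAP = 2 and every fixed UCAP ≥ 1 if the input graph may be disconnected. Second, for every fixed IUCAP ≥ 3 there is a δ > 0 for which it is NP-hard to distinguish connected *n*-element inputs solvable with UCAP = 1 from those unsolvable with UCAP ≤ δ*n* on any number of units. The linear order of this gap is optimal.

## 1. Introduction

The partner units problem (Falkner et al., 2010) is a configuration problem from railway safety and a standard benchmark for declarative solvers. Occupancy indicators and wheel sensors must be attached to processing units. A unit takes at most UCAP elements of each kind and can be wired to at most IUCAP other units, its partners. An indicator that needs data from a sensor must be on the same unit as that sensor or on a partner unit.

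Aschinger et al. (2011) proved NP-completeness when UCAP is part of the input. They also gave a polynomial algorithm for connected input graphs with IUCAP = 2 and fixed UCAP. Teppan and Friedrich (2013) proved NP-completeness for every fixed UCAP ≥ 1 and IUCAP ≥ 3. Their instances encode bin packing and become solvable when more units are supplied. Teppan (2017) studied the version with unlimited units and showed it NP-complete in general and for several subclasses.

Two questions remain:

1. Is the case IUCAP = 2 still polynomial when many components compete for the units? The classification of Teppan and Friedrich lists it as polynomial without a connectivity condition.
2. Does the hardness for IUCAP ≥ 3 disappear if we may use both more units and larger ones?

Unless P = NP, the answer to both is no. The contributions are as follows:

1. The PUP is NP-complete for IUCAP = 2 and every fixed UCAP ≥ 1 (Theorem 1). For arbitrary input graphs and a given set of units, hardness therefore starts at two partners.
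2. For every fixed IUCAP ≥ 3, it is NP-hard to tell whether the least feasible UCAP is 1 or Ω(*n*). This holds for connected inputs and unlimited units (Theorem 2).
3. Simple algorithms show where these results stop. In particular, for IUCAP = 2 and fixed UCAP, every solvable instance can be solved in polynomial time once UCAP is multiplied by four (Theorem 3).

To our knowledge Theorems 1 and 2 are new. Plain NP-completeness with unlimited units follows from Theorem 2. We have not compared this consequence case by case with Teppan (2017) and claim no priority for it.

Section 2 contains the hardness proofs, Section 3 the algorithms, and Section 4 concludes.

## 2. Complexity of the PUP

We write $c$ for UCAP and $d$ for IUCAP.

**Definition 1.** A *layout* of a graph $G$ consists of a graph $H$ of maximum degree at most $d$ and a map $f:V(G)\to V(H)$ that sends the ends of every edge to equal or adjacent vertices. The vertices of $H$ are *units*, and adjacent units are *partners*.

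A PUP instance consists of a bipartite graph $G$ on $n$ indicators and sensors, a set $U$, and the numbers $c,d$. A *solution* is a layout with $V(H)\subseteq U$ in which every unit holds at most $c$ indicators and at most $c$ sensors. The units are *unlimited* if $|U|\ge n$.

Membership in NP is clear in all cases below. A layout of a graph restricts to a layout of each subgraph.

### Two partners

We start with a packing problem. Its proof passes through covering points by one interval from each of several pairs, a problem studied by Arkin et al. (2015).

**Lemma 1.** *The following problem is NP-hard with numbers in unary. We are given $q\ge2$ integer triples $(a_k,b_k,p_k)$ with $a_k,b_k\ge2$ and $p_k\ge1$, and $2q$ items of positive integer size. Triple $k$ supplies two bins, with capacities either $(a_k+p_k,b_k)$ or $(a_k,b_k+p_k)$. Can these choices be made so that the items fit into the bins, one item per bin?*

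**Proof.** Take a CNF formula with nonempty clauses $C_1,\dots,C_m$. For each literal $x$ reserve an interval $J_x$ of $m$ integers, and let $t(x,j)$ be its $j$-th point. For each clause reserve a point $t(j)$. Choose all these disjoint, at least 3, and polynomially bounded.

Form the pair of intervals $(J_x,J_{\neg x})$ for each variable $x$. Form the pair $(\{t(x,j)\},\{t(j)\})$ for each occurrence of a literal $x$ in $C_j$, and call its two points *required*.

The formula is satisfiable if and only if one interval per pair can be selected so as to cover all required points. Given a satisfying assignment, select $J_x$ for each true literal $x$. At an occurrence, select $t(j)$ if the literal is true and $t(x,j)$ otherwise. Conversely, an occurrence that covers $t(j)$ leaves $t(x,j)$ to be covered by $J_x$. So the selected intervals $J_x$ define a satisfying assignment.

Write each pair as $\big((a,a+p],(b,b+p]\big)$ and turn it into the triple $(a,b,p)$. Selecting the first interval corresponds to the capacities $(a+p,b)$. Let $\mathcal M$ be the multiset of all numbers $a$ and $b$. Obtain the item sizes from $\mathcal M$ by raising one copy of $t-1$ to $t$ for each required point $t$. An occurrence pair containing $\{t\}$ provides this copy.

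Let $\mathcal M(s)$ count the members of $\mathcal M$ that are at least $s$. The number of bins of capacity at least $s$ is $\mathcal M(s)$ plus the number of selected intervals containing $s$. The number of items of size at least $s$ is $\mathcal M(s)+1$ if $s$ is required, and $\mathcal M(s)$ otherwise. By sorting, the items fit exactly when the first count is at least the second for every $s$. This is the covering condition. □

**Theorem 1.** *The PUP, with arbitrary input graph and a given set of units, is NP-complete for IUCAP = 2 and every fixed UCAP ≥ 1.*

**Proof.** We reduce from Lemma 1. As in Teppan and Friedrich (2013), items become paths that must fill free slots. Let $r=2q$ and build a graph $G_1$ as follows.

1. Take a cycle through indicators $x_1,\dots,x_r$, with indices modulo $r$. Between $x_j$ and $x_{j+1}$ lie $2\ell_j+1$ vertices, called *corridor* $j$. Here $\ell_{2k-1}=a_k+p_k$ and $\ell_{2k}=b_k+p_k$.
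2. Attach a new sensor $z_j$ to each $x_j$. To $z_{2k}$ attach a path of $2p_k$ further vertices, its *tail*.
3. For each item of size $s$, add a separate path of $2s+1$ vertices whose ends are indicators.

The graph has equally many indicators and sensors. Let $|U|$ be this common number. Obtain $G$ by replacing every vertex by $c$ copies and every edge by $K_{c,c}$. We keep the names of the parts. Every solution must fill every slot of every unit.

*From a packing to a solution.* It suffices to treat $c=1$, since copies can be placed together. Put $x_j$ and $z_j$ on a unit $u_j$. We join $u_j$ to $u_{j+1}$ by a path of units that represents bin $j$. The tail at $z_{2k}$ goes into that bin of triple $k$ which did not receive the extra capacity $p_k$.

Suppose bin $j$ receives an item of size $s$ and $2p$ tail vertices, where possibly $p=0$. Then $p+s\le\ell_j$. Starting at the even-indexed end, lay out the corridor in order:

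- $2p$ units hold one corridor vertex and one tail vertex each;
- $2s+1$ units hold one corridor vertex and one item vertex each;
- $\ell_j-p-s$ units hold two corridor vertices each.

Each unit holds one indicator and one sensor, and all edges are respected.

*From a solution to a packing.* A copy of $x_j$ has $3c$ neighbours. They fill the sensor slots of its unit and of two partners. If two copies of $x_j$ were on different units, these three units would form a triangle and hence a component of $H$. That is too small for the component of $G$ containing $x_j$.

All copies of $x_j$ therefore share a unit $u_j$. This unit holds only these copies and $c$ of their neighbours. Each of its two partners holds $c$ further neighbours, so neither partner is one of the $u_i$.

Corridor $j$ without its two ends is connected and avoids all $u_i$. It thus lies in a component $A_j$ of $H-\{u_1,\dots,u_r\}$, and $A_j$ is adjacent to both $u_j$ and $u_{j+1}$. As $H$ has maximum degree two and $r\ge4$, the sequence $u_1,A_1,\dots,u_r,A_r$ forms a cycle. Likewise, the tail at $z_{2k}$ lies entirely in $A_{2k-1}$ or entirely in $A_{2k}$. An item that meets $A_j$ lies entirely in it.

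Apart from items, $A_j$ holds:

- the inner part of its corridor, with an excess of $c$ indicators;
- exactly $2c$ sensors adjacent to $x_j$ or $x_{j+1}$;
- possibly a tail, which has no excess.

The net excess is $c$ sensors. Every item has an excess of $c$ indicators, so $A_j$ holds exactly one item. Let $s$ be its size, and let $2pc$ be the number of tail vertices in $A_j$.

A single copy of the path from $x_j$ through corridor $j$ to $x_{j+1}$ avoids all other $u_i$. It must therefore visit every unit of $A_j$, which gives $|A_j|\le2\ell_j+1$. Counting slots yields
$$c(2\ell_j+1+2p+2s+1)\le2c(2\ell_j+1).$$
Hence $s\le\ell_j-p$, and the items are packed. □

### Three or more partners

Fix $d\ge3$. We build a graph of maximum degree $d$ from blocks of constant size, each of which is either laid out almost injectively or collapses onto few units. An expander turns a single collapse into a unit of linear load. If nothing collapses, the relevant units have no spare partner connection. Additional paths must then follow existing connections, and their routes encode a 3-colouring. This last step is a retraction argument in the sense of Feder and Hell (1998).

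Put
$$L=280(d+1),\qquad \gamma=4/L,\qquad g=12L.$$
We use the following observation repeatedly.

> (∗) A connected graph on $s$ vertices contains at most $1+\gamma s$ vertices with pairwise distances at least $L/2$.

Indeed, if there are at least two such vertices, their balls of radius $L/4-1$ are disjoint and have at least $L/4$ vertices each.

**Lemma 2.** *There is $\beta\in(0,1)$ such that for every $\eta>0$ there is an integer $K$ with the following property. For all large even $N$ there are connected $d$-regular bipartite graphs $Q^1,\dots,Q^5$, each on $N$ vertices and of girth greater than $g$, satisfying (a) and (b).*

*(a) Every set of $s\le\beta N$ vertices spans at most $(1+\gamma)s$ edges.*

*(b) Take one of the graphs, or the disjoint union of two different ones. Delete at most $t=\lfloor N/\ln^2N\rfloor$ edges from each, and take any layout of the result. Then, for each graph taken, all but $\eta N$ of its vertices lie on a set of at most $K$ units, or all but $\eta N$ of its vertices are alone on their units.*

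**Proof.** Draw the five graphs independently. For each, match $dN/2$ left half-edges uniformly to $dN/2$ right half-edges. We use two published facts.

- The probability of being simple with girth greater than $g$ is bounded away from zero (Bollobás, 2001; McKay et al., 2004).
- Conditioned on simplicity, the second largest eigenvalue is at most $2\sqrt{d-1}+o(1)$ with probability $1-o(1)$ (Brito et al., 2022, Theorem 4).

By the usual spectral bound on cuts, the second fact implies that at least $|S|/20$ edges leave every set $S$ of at most $N/2$ vertices. In particular the graphs are connected. It suffices to show that the further events needed below have probability $1-o(1)$.

(a) Fix a set of $s\le N/4$ vertices. Choose which of its left half-edges stay inside, and expose their partners in turn. This shows that the set spans more than $(1+\gamma)s$ edges with probability at most $2^{ds}(4s/N)^{(1+\gamma)s}$. For small $\beta$, the union bound is
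$$\sum_{1\le s\le\beta N}\big(e\,2^d4^{1+\gamma}(s/N)^\gamma\big)^s=o(1).$$

(b) Fix which graphs are taken, and let $\nu\in\{N,2N\}$ be their total number of vertices. A *pattern* is a partition of these vertices together with a graph of maximum degree at most $d$ on the parts. It is *realized* if all but at most $2t$ edges join equal or adjacent parts. Call a part *medium* if its size lies in $[2,\nu/K]$, and put $\theta=\eta/(60d+2)$. We claim that, with probability $1-o(1)$, every realized pattern has fewer than $\theta\nu$ vertices in medium parts.

Fix a pattern with part sizes $s_1,\dots,s_k$, and count the matchings that realize it. The exceptional edges can be chosen in at most $(1+d^2\nu^2)^{2t}=e^{o(N)}$ ways. For every other half-edge, choose the part containing its partner. There are at most $(d+1)^{d\nu}$ such choices.

Group these half-edges by graph, side, own part and target part. Each group must be matched bijectively to one prescribed other group. The number of ways is at most the product, over all groups, of the square root of the factorial of the group size. This is at most $\prod_i((ds_i)!)^{1/2}$.

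The total number of matchings is $((dN/2)!)^{\nu/N}\ge(d\nu/(4e))^{d\nu/2}$. So the pattern is realized with probability at most
$$C_1^\nu\prod_i(s_i/\nu)^{ds_i/2},$$
where $C_1$, like $C_2$ below, depends only on $d$.

There are at most $\prod_i(\nu/s_i)^{s_i}$ ordered partitions with these sizes. There are at most $(d+1)^k(dk)^{dk/2}$ graphs on the parts, as one sees by choosing degrees and pairing half-edges. Over all size sequences, each pattern is counted $k!\ge(k/e)^k$ times. One size sequence therefore contributes at most
$$C_2^\nu\Big(k^k\prod_i(s_i/\nu)^{s_i}\Big)^{d/2-1}
\le C_2^\nu\Big(\prod_i(s_i/\nu)^{s_i-1}\Big)^{d/2-1}$$
to the expected number of realized patterns. The inequality uses $\prod_i s_i\le(\nu/k)^k$.

Every factor of the last product is at most 1, and a medium part gives a factor at most $K^{-s_i/2}$. Also $d/2-1\ge1/2$, and there are at most $2^\nu$ size sequences. The claim thus fails with probability at most $(2C_2K^{-\theta/4})^\nu$, which is $o(1)$ for large $K$.

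Now take a layout as in (b). Its nonempty units form a realized pattern. Call a unit *heavy* if it holds more than $\nu/K$ vertices. There are fewer than $K$ heavy units. Let $S$ be the set of vertices of one of the graphs that lie on heavy units.

An edge leaving $S$ was deleted, or ends in a medium part, or ends at a lone vertex on one of the at most $dK$ partners of heavy units. There are at most $t+d\theta\nu+d^2K\le3d\theta N$ such edges. Hence $\min(|S|,N-|S|)\le60d\theta N$. If $N-|S|$ is the minimum, the first alternative holds. Otherwise at most $|S|+\theta\nu\le\eta N$ vertices of this graph are not alone. □

Fix $\eta=\beta/(3(d+1))$ and the corresponding $K$. Put
$$\rho=\lceil5\ln\ln N\rceil,\quad K'=K(d+1)^\rho,\quad
\Delta=\big(12(d+1)K'^2\big)^2,\quad b=\lfloor t/(2\Delta)\rfloor.$$
Both $K'$ and $\Delta$ are polylogarithmic in $N$. We can therefore fix $N$ so large that Lemma 2 and the greedy choice in step 2 below apply, and
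$$360L\le\eta N,\qquad 90Ld\le t/2,\qquad b>3(d+1)K',\qquad b\Delta\ge12N/\ln^3N. \tag{1}$$
These numbers and the five graphs depend only on $d$. They are built into the reduction, which is deterministic.

Let $\Gamma$ be a graph with $m$ vertices and maximum degree at most four. Adding isolated vertices, we may assume that $m$ exceeds any given constant. We construct the input graph $G$ in four steps.

1. **Frame.** For each vertex $v$ of $\Gamma$, join two *poles* $p_v,p'_v$ by three internally disjoint *routes* of length $5L$. Give the edges $e$ at $v$ distinct positions $\pi(v,e)\in\{L,2L,3L,4L\}$. Let $y^i_{v,e}$ be the vertex of route $i$ at distance $\pi(v,e)$ from $p_v$. Attach to it a path of length $5L$, a *stem*, ending in $h^i_{v,e}$.

   For $e=vw$ and $i\ne j$, join $h^i_{v,e}$ to $h^j_{w,e}$ by a path of length $L$, a *bridge*. Call one of the two central edges of each bridge a *seam*.

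   The resulting frame $F$ is bipartite, with all named vertices as indicators. It has maximum degree three and girth at least $L$, and its vertices of degree three are at least $L$ apart. Deleting the seams leaves one piece $F_v$ for each $v$, with at most $90L$ vertices.

2. **Blocks.** From each $Q^a$ delete $t$ edges that lie outside a fixed spanning tree and have pairwise distance greater than $g$. They can be chosen greedily, since there are at least $N/2$ candidates and each choice excludes boundedly many. The ends of the deleted edges are *terminals*. There are $t$ of each kind, and after the deletion any two are at least $g$ apart.

   Colour $\Gamma$ properly with five colours. Let $Q_v$ be a fresh copy of the modified $Q^a$, where $a$ is the colour of $v$. Join every $x\in F_v$ to $d-\deg_F(x)$ terminals of $Q_v$ of the opposite kind, using no terminal twice. The result is the *block* $B_v$.

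3. **Links.** Construct a $\Delta$-regular graph $W$ on $V(\Gamma)$ whose nontrivial eigenvalues have absolute value at most $\lambda=3\sqrt\Delta$. For fixed even $\Delta$ and all large $m$, this is possible in deterministic polynomial time (Alon, 2021, Theorem 1.3). For each edge $vw$ of $W$, add $b$ disjoint edges, called *links*, between unused terminals of opposite kinds in $Q_v$ and $Q_w$. By (1) there are enough terminals.

   The blocks, seams and links form a connected bipartite graph $R$ of maximum degree $d$.

4. **Wires.** For each $v$, add a new path of length $5L$ with sensors at its ends, the *wire* of $v$. Join its first vertex to $p_v$ and its last vertex to $p'_v$. For each edge $e=vw$ of $\Gamma$, add a path of length $11L$, its *connector*. It joins position $\pi(v,e)$ of the wire of $v$ to position $\pi(w,e)$ of the wire of $w$, where positions are counted from 0.

The resulting graph $G$ is connected and bipartite. It has maximum degree $d+1$ and $n=O(m)$ vertices.

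**Definition 2.** A *region* is a single block, or the union of $B_v$, $B_w$ and the six seams between them for an edge $vw$ of $\Gamma$. Regions contain no links. A vertex of a region is *full* if it has degree $d$ there, and *deficient* otherwise.

A deficient vertex has degree $d-1$. It is either a terminal not joined to the frame or an end of an omitted seam. In a region, any path that leaves the frame and returns has length at least $g$. So does any path from a deficient terminal to the frame or to another terminal. Seam ends are at least $L/2-1$ away from the ends of their bridges. Consequently deficient vertices are pairwise at least $L/2$ apart.

**Lemma 3.** *Let $X$ be a set of vertices of a region $D$ with $1\le|X|\le3\eta N$. Let $Y$ be the set of its neighbours in $D-X$. Then*
$$|Y|\ge(d-2.1)|X|+1.$$
*If all vertices of $X$ are full, the final 1 can be replaced by 2.*

**Proof.** Let $z(\cdot)$ denote cycle rank, that is, edges minus vertices plus components. We first show that every connected subgraph $T$ of $D$ with $s\le\beta N$ vertices has $z(T)\le3\gamma s$.

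Delete the edges between the frame and the graphs $Q_v$. This splits $T$ into connected *frame pieces* and *$Q$-pieces*. Consider a piece $P$ that contains a cycle.

- If $P$ is a $Q$-piece, then $|P|>g$. Lemma 2(a) gives $z(P)\le\gamma|P|+1\le2\gamma|P|$.
- If $P$ is a frame piece, then $|P|\ge L$. By (∗) it has at most $1+\gamma|P|$ vertices of degree three. So $z(P)\le1+(1+\gamma|P|)/2\le2\gamma|P|$.

If there is no frame piece, we are done. Otherwise note that, by (∗), a $Q$-piece $P$ meets at most $1+\gamma|P|$ deleted edges. Therefore
$$z(T)=\sum_Pz(P)+\#\text{deleted edges}-\#\text{pieces}+1\le3\gamma s.$$

Now let $T$ consist of all edges with an end in $X$. It has $s=|X|+|Y|\le(d+1)|X|\le\beta N$ vertices. Let $\kappa$ be its number of components, $z$ its cycle rank, and $\tau$ the number of deficient vertices in $X$. The bound above and (∗) give $z\le3\gamma s$ and $\tau\le\kappa+\gamma s$.

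The graph $D[X]$ has at least $\kappa$ components and cycle rank at most $z$. Its number of edges thus satisfies $e(X)\le|X|-\kappa+z$. Counting the edges of $T$ in two ways gives
$$d|X|-\tau-e(X)=|X|+|Y|-\kappa+z.$$
It follows that $|Y|\ge(d-2)|X|+2\kappa-\tau-2z$. Both assertions follow from $7\gamma s\le|X|/10$ and $\kappa\ge1$. □

For the next three lemmas, fix any layout $(f,H)$ of $G$, with no bound on loads or on the number of units. Call $B_v$ *collapsed* if all but $\eta N$ vertices of $Q_v$ lie on a set of at most $K$ units.

**Lemma 4.** *If no block of a region $D$ is collapsed, then every unit holds at most two vertices of $D$, and at most one full vertex of $D$.*

**Proof.** Adjacent vertices of $\Gamma$ use different graphs $Q^a$, so Lemma 2(b) applies to the graphs $Q_v$ in $D$. The region also has at most $180L$ frame vertices. Hence at most $2\eta N+360L\le3\eta N$ vertices of $D$ share their unit with another vertex of $D$.

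Consider the subgraph of $H$ induced by the units that hold at least two vertices of $D$. Take any component of it, say with $k$ units. Let $X$ be the set of vertices of $D$ on these units, so that $2k\le|X|\le3\eta N$. Define $Y$ as in Lemma 3.

Each vertex of $Y$ is the only vertex of $D$ on its unit, and that unit is adjacent to the component. At most $dk-2(k-1)$ edges of $H$ leave the component. Thus
$$|Y|\le(d-2)|X|/2+2.$$
Since $d-2.1-(d-2)/2\ge0.4$, Lemma 3 forces $|X|=2$. It also shows that the two vertices are not both full. □

**Lemma 5.** *If some block is collapsed, then some unit holds at least $m/(4(d+1)K'^2)$ elements.*

**Proof.** Let $A$ be the set of all $v$ for which $B_v$ is collapsed.

*Within one block.* For $v\in A$, let $X_0$ be the set of vertices of $B_v$ outside the at most $K$ units witnessing the collapse. Then $|X_0|\le3\eta N$. Let $X_j$ consist of the vertices at distance greater than $j$ from $B_v-X_0$, measured in $B_v$. The set $X_{j-1}$ contains $X_j$ and its neighbours, so Lemma 3 gives $|X_{j-1}|\ge1.9|X_j|$. As $1.9^5>e^3$, we obtain $|X_\rho|\le N/\ln^3N$.

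Call the vertices of $X_\rho$ *stray*. The set $T_v=f(B_v-X_\rho)$ is nonempty and has at most $K(d+1)^\rho=K'$ units.

*Between blocks.* There are $\Delta|A|$ ordered pairs $(v,w)$ with $v\in A$ and $vw\in E(W)$. Call such a pair *bad* if at least $b/3$ of its links have a stray end in $B_v$. By (1), each $v$ starts at most $\Delta/4$ bad pairs.

If $(v,w)$ is not bad, then more than $2b/3$ vertices of $B_w$ lie on $T_v$ or on partners of its units. These are at most $(d+1)K'<b/3$ units. Lemma 4 then implies $w\in A$.

Consequently at least $\Delta|A|/2$ ordered pairs lie within $A$ and are bad in neither direction. Each such pair has a link with no stray end. So some unit of $T_v$ equals, or is a partner of, some unit of $T_w$.

Choose $\varphi(v)\in T_v$ independently and uniformly for $v\in A$. By averaging, for some choice at least $\Delta|A|/(2K'^2)$ ordered adjacent pairs of $W$ are sent to equal or partner units. Put $A_u=\varphi^{-1}(u)$ and $\mu=\max_u|A_u|$.

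The expander mixing lemma (Alon and Chung, 1988) bounds the number of adjacent pairs in $A_u\times A_{u'}$ by
$$\frac{\Delta|A_u||A_{u'}|}{m}+\lambda\sqrt{|A_u||A_{u'}|}
\le\Big(\frac{\Delta\mu}{m}+\lambda\Big)\frac{|A_u|+|A_{u'}|}{2}.$$
Summing over ordered pairs of equal or partner units gives
$$\frac{\Delta|A|}{2K'^2}\le(d+1)|A|\Big(\frac{\Delta\mu}{m}+\lambda\Big).$$
We have $A\neq\emptyset$ and $\lambda/\Delta=1/(4(d+1)K'^2)$. Hence $\mu\ge m/(4(d+1)K'^2)$. Finally, the unit $u$ holds a vertex of $B_v$ for every $v\in A_u$. □

**Lemma 6.** *If no block is collapsed, then $\Gamma$ is 3-colourable.*

**Proof.** We allow a step of a walk to stay in place. Suppose a vertex $x$ of a region $D$ has distance greater than $k$ from all deficient vertices. Then every $k$-step walk in $H$ from $f(x)$ is the image of a $k$-step walk in $D$ from $x$, and this lifted walk ends at a full vertex.

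To see this, let $x'$ be within distance $k-1$ of $x$. The vertex $x'$ and its $d$ neighbours are full, so by Lemma 4 they occupy $d+1$ different units. The partners of $f(x')$ are therefore exactly the images of the neighbours of $x'$, and the walk lifts step by step.

*Choosing colours.* In $B_v$, every deficient vertex has distance at least $6.5L-1$ from $p_v$. The wire of $v$ and its two attaching edges give a walk of $5L+2$ steps from $f(p_v)$ to $f(p'_v)$. Lift it to $B_v$. By Lemma 4 the lift ends at $p'_v$.

The only paths of length less than $g$ between the poles in $B_v$ are the three routes. The lift thus traverses a route, whose number we call $\chi(v)$.

Let $e$ be an edge at $v$, and put $\pi=\pi(v,e)$ and $y=y^{\chi(v)}_{v,e}$. The distances from $y$ to the poles are $\pi$ and $5L-\pi$. So the lift visits $y$ at step $\pi$, $\pi+1$ or $\pi+2$. Position $\pi$ of the wire corresponds to step $\pi+1$. It therefore lies on $f(y)$ or on a partner of $f(y)$.

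*Checking an edge.* Let $e=vw$, and put $y'=y^{\chi(w)}_{w,e}$. The connector of $e$ now gives a walk of $11L+2$ steps from $f(y)$ to $f(y')$.

In the region of $vw$, all deficient vertices have distance at least $6.5L-1$ from $y$ and from $y'$. Indeed, reaching an omitted seam through the frame takes at least $L$ steps on a route, a whole stem, and $L/2-1$ steps on a bridge. Lift the two halves of the walk, each of $5.5L+1$ steps, from $y$ and from $y'$. They end at full vertices on the same unit, hence at the same vertex.

So $y$ and $y'$ are joined by a path of length less than $12L=g$. This path lies in the frame and contains two stems and a bridge. These have total length $11L$, which leaves no room for another segment of length at least $L$. The bridge therefore joins $h^{\chi(v)}_{v,e}$ to $h^{\chi(w)}_{w,e}$, and so $\chi(v)\ne\chi(w)$. □

**Theorem 2.** *For every fixed IUCAP $=d\ge3$ there is $\delta>0$ such that the following two cases are NP-hard to distinguish, given a connected input graph with $n$ elements and maximum degree $d+1$, and a set $U$ of units:*

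1. *There is a solution on $U$ with UCAP = 1.*
2. *There is no solution with UCAP $\le\delta n$, however many units are available.*

**Proof.** Deciding 3-colourability is NP-hard for graphs of maximum degree four (Garey et al., 1976). Given such a graph $\Gamma$, construct $G$ as above and let $U=V(R)$.

Suppose $\chi$ is a proper 3-colouring. Take $H=R$ and put each vertex of $R$ on its own unit. Lay the wire of $v$ along route $\chi(v)$. Lay the connector of $e=vw$ along the stems at $y^{\chi(v)}_{v,e}$ and $y^{\chi(w)}_{w,e}$ and the bridge between them. Each unit receives at most one additional element, whose kind is opposite to that of its frame vertex. This is a solution with UCAP = 1.

Suppose $\Gamma$ is not 3-colourable. By Lemmas 5 and 6, every layout has a unit with at least $m/(8(d+1)K'^2)$ elements of one kind. Since $n=O(m)$, this exceeds $\delta n$ for some $\delta>0$ depending only on $d$. □

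**Corollary 1.** *Fix IUCAP ≥ 3. The following hold on connected inputs, both with a given set of units and with unlimited units.*

- *Unless P = NP, the least feasible UCAP cannot be approximated within a factor $\delta n$ in polynomial time.*
- *For every fixed UCAP ≥ 1, the PUP is NP-complete. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(n)}$.*

**Proof.** The first statement is immediate from Theorem 2. For the second, pad $\Gamma$ until $\delta n\ge c$. The reduction has $n=O(m)$, and ETH excludes time $2^{o(m)}$ for 3-colouring graphs of maximum degree four (Impagliazzo et al., 2001; see Cygan et al., 2017). □

## 3. Algorithms Matching the Lower Bounds

The gap in Theorem 2 has optimal order, since $d+1$ mutually connected units solve any input with UCAP $=\lceil n/(d+1)\rceil$. Nor can its second case allow an extra partner. An input solvable with UCAP = 1 has maximum degree at most $d+1$, so giving each element its own unit solves it with IUCAP $=d+1$.

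Theorem 1 does not extend to $d\le1$ unless P = NP. In that case each component of a solvable input fits on at most two units. For fixed $c$, components are described by boundedly many pairs of indicator and sensor counts. Dynamic programming over the number of remaining components of each type finds the least number of units in polynomial time.

The next theorem shows that the linear gap needs three partners, again unless P = NP.

**Theorem 3.** *Let $c$ be fixed. Given an instance solvable with UCAP $=c$ and IUCAP = 2, one can find in polynomial time a solution on the same set of units with UCAP $=4c$ and IUCAP = 2.*

**Proof.** Solve each component on fresh units, using the algorithm of Aschinger et al. (2011). The resulting unit graph consists of paths and cycles. Fold each cycle into a path by merging units at equal distance from a fixed unit. Then concatenate all paths. Each unit now holds at most $2c$ elements of each kind.

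Scan the path and merge consecutive units, closing a group as soon as it holds at least $2c$ elements in total. Each group has fewer than $4c$ elements of each kind. There are at most $\lceil n/(2c)\rceil\le|U|$ nonempty groups. □

With unlimited units, the exponential lower bound of Corollary 1 is also tight. The algorithm uses the folding of labelled graphs due to Stallings (1983).

**Theorem 4.** *For fixed $c,d\ge1$, the PUP with unlimited units can be solved in time $2^{O(n)}$.*

**Proof.** Reject if some degree exceeds $c(d+1)$. Otherwise there are $O(n)$ edges, and we try all labellings of them with $0,\dots,2d$. For each labelling, compute by repeated merging the finest equivalence relation satisfying two rules:

- The ends of an edge labelled 0 are equivalent.
- If $x\sim x'$ and the edges $xy$ and $x'y'$ have the same nonzero label, then $y\sim y'$.

Accept if the classes, taken as units, form a solution.

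Suppose a solution $(f,H)$ exists. Colour the edges of $H$ properly with $1,\dots,2d$. Label each input edge by the colour of its image, or by 0 if its ends share a unit. For this labelling both rules merge only elements on the same unit, so the classes respect UCAP. Each class meets at most $d$ nonzero labels and has at most one neighbouring class per label. The classes thus respect IUCAP as well. □

## 4. Conclusions

For every fixed UCAP $=c\ge1$, the complexity landscape is as follows. The last column gives the capacity with which solvable instances can be solved in polynomial time. Its lower bound assumes P ≠ NP.

| IUCAP | Arbitrary input, given units | Connected input, or unlimited units | Capacity reachable in polynomial time |
|---|---|---|---|
| 0 or 1 | P | P | $c$ |
| 2 | **NP-complete** (Theorem 1) | P (Aschinger et al., 2011) | at most $4c$ (Theorem 3) |
| fixed, ≥ 3 | NP-complete (Teppan and Friedrich, 2013) | NP-complete (Corollary 1) | **Θ(*n*)** (Theorem 2) |

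The constant $\delta$ in our proof is very small, so Theorem 2 is an asymptotic statement. One question is left open. An input solvable with capacities $(c,d)$ is trivially solvable on unlimited units with $c(d+1)$ partners. For $c\ge2$ and $d\ge3$, we do not know how many extra partners a polynomial algorithm needs.

## References

- Alon, N. (2021). Explicit expanders of every degree and size. *Combinatorica* 41. arXiv:2003.11673.
- Alon, N., Chung, F. R. K. (1988). Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72.
- Arkin, E. M., Banik, A., Carmi, P., Citovsky, G., Katz, M. J., Mitchell, J. S. B., Simakov, M. (2015). Choice is hard. *ISAAC*.
- Aschinger, M., Drescher, C., Gottlob, G., Jeavons, P., Thorstensen, E. (2011). Tackling the partner units configuration problem. *IJCAI*.
- Bollobás, B. (2001). *Random Graphs*, 2nd ed. Cambridge University Press.
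- Brito, G., Dumitriu, I., Harris, K. D. (2022). Spectral gap in random bipartite biregular graphs and applications. *Combinatorics, Probability and Computing* 31. arXiv:1804.07808 (theorem numbering of the 2019 version).
- Cygan, M., Fomin, F. V., Golovnev, A., Kulikov, A. S., Mihajlin, I., Pachocki, J., Socała, A. (2017). Tight lower bounds on graph embedding problems. *Journal of the ACM* 64.
- Falkner, A., Haselböck, A., Schenner, G. (2010). Modeling technical product configuration problems. *ECAI Workshop on Configuration*.
- Feder, T., Hell, P. (1998). List homomorphisms to reflexive graphs. *Journal of Combinatorial Theory B* 72.
- Garey, M. R., Johnson, D. S., Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1.
- Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.
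- McKay, B. D., Wormald, N. C., Wysocka, B. (2004). Short cycles in random regular graphs. *Electronic Journal of Combinatorics* 11, R66.
- Stallings, J. R. (1983). Topology of finite graphs. *Inventiones Mathematicae* 71.
- Teppan, E. C. (2017). On the complexity of the partner units decision problem. *Artificial Intelligence* 248.
- Teppan, E. C., Friedrich, G. (2013). The partner units configuration problem: Completing the picture. arXiv:1308.6206.
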